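\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Cosine Measure and a Covering Bound\\ Beyond Coxeter--Few--Rogers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
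\maketitle

\begin{abstract}
Maximizing the cosine measure of $m$ vectors in $\R^n$ is the same as covering the sphere by $m$ equal caps of least radius. We prove that when $n\to\infty$ and $m/n\to\infty$, every covering by $m$ equal caps has density at least $(e^{-1}-o(1))\,n$. Consequently, every covering of $\R^d$ by equal balls has density at least $(e^{-1}-o(1))\,d$ as $d\to\infty$. This improves the 1959 bound $(e^{-3/2}-o(1))\,d$ of Coxeter, Few, and Rogers. It also determines the maximal cosine measure to second order when $m/n\to\infty$ and $\log(m/n)=o(\sqrt n)$. The main tool is a form of the Welch bound, which shows that a typical facet of an efficient, highly redundant conic frame is far from a regular simplex.
\end{abstract}

\section{Introduction}

A conic frame, or positive spanning set, represents every vector with non-negative coefficients. In derivative-free optimization its quality is judged by the cosine measure, which records how closely the frame approaches every direction. Forstater and Strohmer~\cite{FS} show that $m$ normalized Gaussian vectors in $\R^n$ have cosine measure $(1+o(1))\sqrt{2\log(m/n)/n}$ with high probability when $m/n\to\infty$ and $\log m=o(n)$. They also raise the question of which frames are optimal, and observe that equiangular tight frames and regular polytopes need not be.

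This paper concerns how large the cosine measure of \emph{any} highly redundant frame can be. A frame with cosine measure $\cos\varphi$ gives a covering of the sphere by caps of radius $\varphi$. The \emph{density} of this covering is the average number of caps containing a point. Our main result is the following lower bound.

\begin{theorem}[Density of coverings by caps]\label{thm:main}
For every $\eps>0$ there is an $n_0$ such that, if $n\ge n_0$ and $m/n\ge n_0$, then every covering of $\Sp^{n-1}$ by $m$ equal caps has density at least $(e^{-1}-\eps)\,n$.
\end{theorem}

Some condition on $m/n$ is necessary. The $2n$ vectors $\pm e_i$ give a covering of density $(0.317\ldots+o(1))\,n$, while $e^{-1}=0.367\ldots$. There is no upper restriction on $m$, so the theorem passes to Euclidean space.

\begin{corollary}[Density of coverings by balls]\label{cor:euclid}
The least density $\vartheta_d$ of a covering of $\R^d$ by equal balls satisfies $\liminf_{d\to\infty}\vartheta_d/d\ge e^{-1}$.
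\end{corollary}

The simplex bound of Coxeter, Few, and Rogers~\cite{CFR} gives $e^{-3/2}=0.223\ldots$ in place of $e^{-1}$. To our knowledge, its asymptotic value had not been improved. Our proof is asymptotic and gives no new bound in any specified dimension.

\begin{corollary}[Maximal cosine measure]\label{cor:cm}
Let $\mu^*_{n,m}$ be the maximal cosine measure of $m$ vectors in $\R^n$. If $n\to\infty$ and $\alpha:=m/n\to\infty$, then
\[
(n-1)(\mu^*_{n,m})^2\le 2\log\alpha-\log\log\alpha+2-\log(4\pi)+o(1).
\]
If in addition $\log\alpha=o(\sqrt n)$, then
\[
(n-1)(\mu^*_{n,m})^2=2\log\alpha-\log\log\alpha+O(\log\log\log\alpha).
\]
\end{corollary}

The simplex bound is the density that would result if all facets of the convex hull of the frame were regular simplices. We improve it in two stages. First we show that an irregular facet costs a factor of roughly $e^{F/2}$, where $F$ is the off-diagonal energy per vertex of its normalized Gram matrix. Then we show that $F\ge1-o(1)$ on average. The second stage rests on the Welch bound, so a packing inequality supplies the obstruction to covering.

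Section~\ref{sec:background} contains background and earlier work. The two stages occupy Sections~\ref{sec:angle} and~\ref{sec:welch}, which are independent of each other. Section~\ref{sec:main} combines them.

\section{Mathematical Background}\label{sec:background}

\subsection{Cosine Measure and Coverings}

\begin{definition}[Cosine Measure]
For $X=\{x_1,\dots,x_m\}\subset\Sp^{n-1}$, let
\[
\cm X=\min_{|v|=1}\max_i\ip{x_i}{v}.
\]
\end{definition}

The caps $\{v\in\Sp^{n-1}:\ip{x_i}{v}\ge h\}$ cover the sphere exactly when $h\le\cm X$. If $\sigma(h)$ is the normalized measure of one cap, their density is $m\sigma(h)$. When $\cm X>0$, every facet hyperplane of $\conv X$ is at distance at least $\cm X$ from the origin~\cite[Lemma~5.1]{FS}.

\subsection{Frames and Gaussian Measure}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We use three standard results. The first is the inequality $\|Q\|_F^2\ge(\tr Q)^2/d$ for $Q=\sum b_ju_ju_j^\top$.

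\begin{theorem}[Weighted Welch Bound~\cite{Welch}]\label{thm:welch}
For unit vectors $u_j\in\R^d$ and weights $b_j\ge0$,
\[
\sum_{i,j}b_ib_j\ip{u_i}{u_j}^2\ge\frac1d\Bigl(\sum_jb_j\Bigr)^2.
\]
\end{theorem}

\begin{theorem}[Transportation Inequality~\cite{Talagrand}]\label{thm:t2}
Suppose that a law on $\R^d$ has relative entropy $D$ with respect to the standard Gaussian law. Then the two laws have a coupling $(Z,\widetilde Z)$ with $\E|Z-\widetilde Z|^2\le2D$.
\end{theorem}

The third is that marginals of a log-concave density are log-concave, and that a non-negative random variable $\lambda$ with log-concave density satisfies $\E\lambda^2\le2(\E\lambda)^2$.

\subsection{Previous Work on Coverings}

Rogers~\cite{Rogers} proved $\vartheta_d\le(1+o(1))\,d\log d$, and the order of $\vartheta_d$ between $d$ and $d\log d$ is not settled here. Dodangeh, Vicente, and Zhang~\cite{DVZ} brought covering estimates into derivative-free optimization. For large caps, we will use the following construction.

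\begin{theorem}[B\"or\"oczky and Wintsche~\cite{BW}]\label{thm:bw}
There is an absolute constant $C$ such that, for $0<\varphi\le\arccos(1/\sqrt{d+1})$, the sphere $\Sp^d$ can be covered by
\[
C\,d^{3/2}\cos\varphi\,\log(1+d\cos^2\varphi)\,(\sin\varphi)^{-d}
\]
caps of radius $\varphi$.
\end{theorem}

The method of~\cite{CFR} compares the volume of each simplex in a triangulation with the sum of its vertex angles. An angle-sum approach for large caps was proposed by Dalla, Larman, Mani-Levitska, and Zong~\cite{DLMZ}, and Ivanov~\cite{Ivanov} recently developed it with Gaussian cone weights for coverings by $2n$ caps. Section~\ref{sec:angle} starts from the same comparison. What it adds is a term that detects the shape of the simplex.

In Section~\ref{sec:welch} we remove correlations by conditioning on a small amount of information, and we choose a scale by pigeonhole. These devices are familiar from weak regularity and mean-field approximation~\cite{FK,Eldan}.

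\section{An Angle-Sum Bound for Conic Frames}\label{sec:angle}

\subsection{Scores and Conic Coefficients}

Let $n\ge4$, let $X=\{x_1,\dots,x_m\}\subset\Sp^{n-1}$, and let $0<h=\cos\varphi\le\cm X$. Set
\[
t:=\sqrt n\,h,\qquad \tau:=\frac{\tan\varphi}{\sqrt n},\qquad
p:=\frac{|\Sp^{n-2}|}{|\Sp^{n-1}|}\,\frac{\sin^{n-1}\varphi}{(n-1)h},\qquad L:=\frac{mp}{n}.
\]
Note that $t^{-2}=\tau^2+1/n$. The cap measure is $|\Sp^{n-2}|/|\Sp^{n-1}|$ times $\int_0^{\sin\varphi}z^{n-2}(1-z^2)^{-1/2}dz$. Jensen's inequality in the variable $z^2$ gives the first inequality in
\begin{equation}\label{eq:cap}
(1+2\tau^2)^{-1/2}\,p\le\sigma(h)\le p,
\end{equation}
and the second is immediate. Thus the density is $(1+o(1))Ln$ when $t\to\infty$.

The \emph{score} $s_i(g)$ of $x_i$ at a point $g\in\Sp^{n-1}$ is defined by
\[
\ip{x_i}{g}=h\bigl(1+\tau^2s_i(g)\bigr).
\]
For uniform $g$, a change of variables shows that the densities of the $m$ scores sum to
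\begin{equation}\label{eq:intensity}
L(n-1)\Bigl(1-\frac{2s+\tau^2s^2}{n}\Bigr)_+^{(n-3)/2}\le Ln\,e^{-s(n-3)/n}.
\end{equation}

Triangulate the boundary of $\conv X$ without adding vertices, and identify each simplex with its set $\Delta$ of $n$ indices. Its \emph{normalized Gram matrix} is
\[
\Gamma_{ij}:=\frac{\ip{x_i}{x_j}-h^2}{\sin^2\varphi},\qquad i,j\in\Delta .
\]
The hyperplane of $\Delta$ is at distance at least $h$ from the origin, so $|\sum c_ix_i|\ge h|\sum c_i|$ for all real $c_i$. Hence $\Gamma$ is the Gram matrix of some unit vectors $v_i$, $i\in\Delta$.

Let $y\in\R^n$ have density proportional to $e^{-|y|/h}$. Then $g:=y/|y|$ is uniform, and $U:=|y|/h$ is an independent Gamma variable with $\E U=n$ and $\E U^2=n(n+1)$. Let $\Delta=\Delta(g)$ be the simplex whose cone contains $g$, and write $y=\sum_{i\in\Delta}\lambda_ix_i$. Given $\Delta$, the coefficient vector $\lambda\in\R_+^\Delta$ has the log-concave density proportional to $e^{-U(\lambda)}$. We write $\E_\Delta$ for this conditional expectation and $s_i$ for $s_i(g)$. For the rest of this section, sums run over $\Delta$. Differentiation gives
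\[
\gamma_i:=\partial_iU=1+\tau^2s_i,\qquad
\partial_{ij}U=\frac{\ip{x_i}{x_j}-h^2\gamma_i\gamma_j}{h^2U}.
\]
The point $g$ and the vertices of $\Delta$ lie in one cap of radius $\varphi$, so their angular distances are at most $2\varphi$. It follows that
\begin{equation}\label{eq:crude}
|s_i|\le2n,\qquad \partial_{ii}U\le 4n\tau^2/U .
\end{equation}
Integration by parts gives, for all the functions $f$ used below,
\begin{equation}\label{eq:ibp}
\E_\Delta[(\lambda_i\gamma_i-1)f]=\E_\Delta[\lambda_i\,\partial_if].
\end{equation}
In particular, $\E_\Delta\lambda_i\gamma_i=1$.

Put $S:=\sum\lambda_i$, so that $S\le U$. Call a vertex $i\in\Delta$ \emph{tame} if $\E_\Delta\lambda_i\le\sqrt t$. Since $\E_\Delta S\le n$, at most $n/\sqrt t$ vertices are not tame. By log-concavity and the independence of $U$ and $\lambda/U$, a tame vertex satisfies
\begin{equation}\label{eq:tame}
\E_\Delta\lambda_i^2\le2t,\qquad \E_\Delta[\lambda_i^2/U]\le 2t/n .
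\end{equation}

\begin{lemma}[Mean score]\label{lem:mean}
We have
\[
\E\sum s_i\ge-n+\frac{n}{2(n+1)}\E\lambda^\top\Gamma\lambda .
\]
\end{lemma}

\begin{proof}
By homogeneity, $\sum\lambda_i\gamma_i=U$. Cauchy--Schwarz then gives $\sum\lambda_i\gamma_i^2\ge U^2/S\ge U$, so $\sum\lambda_i\partial_{ii}U\le(1-h^2)/h^2=n\tau^2$. Applying \eqref{eq:ibp} with $f=s_i$, we obtain
\[
\E\sum s_i\ge\E\sum\lambda_i\gamma_is_i-n\ge\E\sum\lambda_is_i-n.
\]
Since $U^2=S^2+n\tau^2\lambda^\top\Gamma\lambda$,
\[
\sum\lambda_is_i=\frac{U-S}{\tau^2}\ge\frac{n\,\lambda^\top\Gamma\lambda}{2U}.
\]
Finally, $\E[\lambda^\top\Gamma\lambda/U]=\E[\lambda^\top\Gamma\lambda]/(n+1)$.
\end{proof}

\subsection{The Cost of an Irregular Facet}

\begin{definition}
A matrix $W$ indexed by $\Delta$ is \emph{$\Lambda$-admissible} if $\|W\|\le\Lambda$, all $|W_{ij}|\le1/2$, and $W_{ij}=0$ unless $i$ and $j$ are distinct tame vertices. Set
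\[
J(W):=\sum_{i,j}\bigl(W_{ij}\Gamma_{ij}+\log(1+W_{ij})-W_{ij}\bigr).
\]
Let $J_\Lambda(\Delta)$ be the maximum of $J$ over all $\Lambda$-admissible matrices.
\end{definition}

\begin{theorem}[Angle-sum bound]\label{thm:angle}
Consider a sequence of coverings with $t\to\infty$ and $L\le1/2$, and fix $\Lambda\ge1$. Let $\nu_1,\nu_2,\dots$ be the eigenvalues of the restriction of $\Gamma$ to the tame vertices. Then, far enough along the sequence,
\begin{enumerate}[label=(\alph*)]
\item $\E\sum|s_i|\le3n$;
\item $\E\sum_k\nu_k\min(\nu_k,\Lambda)\le10n$;
\item $\log L\ge-\frac32+\frac1n\E J_\Lambda(\Delta)-o(1)$.
\end{enumerate}
\end{theorem}

Dropping the non-negative term $J_\Lambda$ from (c) gives the constant of Coxeter, Few, and Rogers.

\begin{proof}
\textbf{Step 1: the angle sum.}
Let $P_i$ be the orthogonal projection onto $x_i^\perp$. Let $\omega_i(\Delta)$ be the normalized solid angle in $x_i^\perp$ of the projected cone of $\Delta$. For each vertex $i$, these angles sum to $1$ over the simplices containing it. Define
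\[
D:=\int_{\R_+^\Delta}e^{-U}d\lambda,\qquad
N_i:=\int_{\R_+^\Delta}\exp\Bigl(-\frac{|P_iy|}{h\sin\varphi}-\lambda_i\Bigr)d\lambda .
\]
The maps $\lambda\mapsto y$ and $(\lambda_j)_{j\ne i}\mapsto P_iy$ have the same Jacobian. Polar coordinates therefore give $N_i/D=p\,\omega_i(\Delta)/\Pp(\Delta)$. Hence $\E\sum N_i/D\le mp=Ln$, and by Jensen's inequality,
\begin{equation}\label{eq:anglesum}
n\log L\ge\E\sum\log(N_i/D).
\end{equation}

\medskip\noindent\textbf{Step 2: rescaling the coefficients.}
Choose a $\Lambda$-admissible $W$ for each $\Delta$. In the integral $N_i$, substitute $\lambda_j(1+W_{ij})$ for $\lambda_j$. This replaces $y$ by $y+z_i$, where $z_i=\sum_jW_{ij}\lambda_jx_j$. Jensen's inequality and the arithmetic--geometric mean inequality give
\begin{align*}
\log\frac{N_i}{D}
&\ge\sum_j\log(1+W_{ij})+\E_\Delta\Bigl[U-\lambda_i-\frac{|P_i(y+z_i)|}{h\sin\varphi}\Bigr]\\
&\ge\sum_j\log(1+W_{ij})+\E_\Delta\Bigl[\frac U2-\lambda_i-\frac{|P_i(y+z_i)|^2}{2h^2U\sin^2\varphi}\Bigr].
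\end{align*}
We expand the square using the identities
\begin{align*}
\frac U2-\frac{|P_iy|^2}{2h^2U\sin^2\varphi}&=\frac Un\Bigl(s_i+\frac{\tau^2s_i^2}{2}\Bigr),\\
-\frac{\ip{P_iy}{x_j}}{h^2U\sin^2\varphi}&=\gamma_j(\Gamma_{ij}-1)+\Bigl(\frac1n+\tau^2\Gamma_{ij}\Bigr)(s_i-s_j).
\end{align*}
Now sum over $i$ and apply \eqref{eq:anglesum}, Lemma~\ref{lem:mean}, $\E S\le n$, and $\E_\Delta\lambda_j\gamma_j=1$. The result is
\begin{equation}\label{eq:master}
n\log L\ge-2n+\frac{n\E\lambda^\top\Gamma\lambda}{2(n+1)}+\frac{\tau^2}{2}\E\sum s_i^2+\E J(W)+E_1-E_2,
\end{equation}
where, with $W'_{ij}:=W_{ij}(1/n+\tau^2\Gamma_{ij})$,
\[
E_1=\E\sum_{i,j}W'_{ij}\lambda_j(s_i-s_j),\qquad
E_2=\E\sum_i\frac{|P_iz_i|^2}{2h^2U\sin^2\varphi}.
\]

\medskip\noindent\textbf{Step 3: the error terms.}
By \eqref{eq:intensity}, eventually $\E\sum(s_i)_+\le n$. Together with Lemma~\ref{lem:mean}, this proves (a). Taking $W=0$ in \eqref{eq:master} gives $\tau^2\E\sum s_i^2\le4n$, while (a) and \eqref{eq:crude} give $n^{-1}\E\sum s_i^2\le6n$. Adding these bounds yields
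\begin{equation}\label{eq:s2}
\E\sum s_i^2\le10\,nt^2.
\end{equation}

The matrix $(1/n+\tau^2\Gamma_{ij})$ is positive semidefinite with diagonal $t^{-2}$. Schur's bound for entrywise products therefore gives $\|W'\|\le\Lambda/t^2$. The sum in $E_1$ equals $s^\top W'\lambda-\sum_j(W'^\top\one)_j\lambda_js_j$, and only tame vertices occur in it. By Cauchy--Schwarz, \eqref{eq:tame}, and \eqref{eq:s2},
\[
|E_1|\le\frac{2\Lambda}{t^2}\sqrt{2tn}\,\sqrt{10nt^2}=o(n).
\]
Next, $P_iz_i=P_i\sum_jW_{ij}\lambda_j(x_j-x_i)$, so
\[
|P_iz_i|\le\sin\varphi\,\Bigl|\sum_jW_{ij}\lambda_j(v_j-v_i)\Bigr|.
\]
It follows that $\sum_i|P_iz_i|^2\le4\Lambda^2\sin^2\varphi\sum_{j\text{ tame}}\lambda_j^2$. Hence $E_2\le4\Lambda^2n/t=o(n)$.

\medskip\noindent\textbf{Step 4: proof of (b).}
On the tame vertices, let $M$ be obtained from $\Gamma$ by replacing each eigenvalue $\nu_k$ by $\min(\nu_k,\Lambda)$. Since $0\preceq M\preceq\Gamma$, the off-diagonal part $W$ of $M/2$ is $\Lambda$-admissible. Using $\log(1+w)-w\ge-w^2$ for $|w|\le1/2$, we get
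\[
J(W)\ge\tfrac12\tr(M\Gamma)-\tfrac14\tr M^2-\tfrac n2\ge\tfrac14\sum_k\nu_k\min(\nu_k,\Lambda)-\tfrac n2 .
\]
Now (b) follows from \eqref{eq:master} and $L\le1/2$.

\medskip\noindent\textbf{Step 5: proof of (c).}
By \eqref{eq:master}, it remains to show that $\E\lambda^\top\Gamma\lambda\ge n-o(n)$. Fix $\Lambda'\ge1$. For tame $i$, let $v_i'$ be the projection of $v_i$ onto the eigenspaces of $\sum_{j\text{ tame}}v_jv_j^\top$ with eigenvalue at most $\Lambda'$. For other $i$, let $v_i'=0$. By (b),
\[
\E\sum|v_i'|^2\ge n-10n/\Lambda'-o(n).
\]
Set $V_1:=\sum\lambda_iv_i$ and $V_2:=\sum(\lambda_i\gamma_i-1)v_i'$. By \eqref{eq:ibp},
\begin{align*}
\E\ip{V_1}{V_2}&=\E\sum\lambda_i|v_i'|^2=\E\sum|v_i'|^2-\tau^2\E\sum\lambda_is_i|v_i'|^2,\\
\E|V_2|^2&=\E\sum|v_i'|^2+\E\sum_{i,j}\lambda_i\lambda_j\,\partial_{ij}U\,\ip{v_i'}{v_j'}.
\end{align*}
The last term of the first line is $O(n/\sqrt t)$ by \eqref{eq:tame} and \eqref{eq:s2}. The Hessian of $U$ is positive semidefinite, so the last term of the second line is at most
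\[
\Lambda'\E\sum_{i\text{ tame}}\lambda_i^2\,\partial_{ii}U\le8\Lambda'n/t.
\]
Therefore
\[
\E\lambda^\top\Gamma\lambda=\E|V_1|^2\ge2\E\ip{V_1}{V_2}-\E|V_2|^2\ge n-10n/\Lambda'-o(n).
\]
Since $\Lambda'$ is arbitrary, (c) follows.
\end{proof}

\section{A Welch Bound Without the Diagonal}\label{sec:welch}

For $d$ vectors in $\R^d$, the diagonal terms alone satisfy the Welch bound, as an orthonormal basis shows. We now prove that the off-diagonal terms nearly satisfy it when the vectors are selected from among those that lie far out in a Gaussian direction. The selection rule is otherwise arbitrary, subject to a bound on the row energies.

\begin{theorem}[Off-diagonal Welch bound]\label{thm:offdiag}
For every $B\ge1$ and $\eps\in(0,1)$, all sufficiently large $\delta$ have the following property, in every dimension $d$. Let $u_1,\dots,u_N\in\Sp^{d-1}$, let $G_{ij}=\ip{u_i}{u_j}$, and let $\theta_j\in[\frac34\delta^2,\frac54\delta^2]$. Let $Y\sim N(0,\delta^2I_d)$, and let $A=A(Y)$ be a set of at most $2d$ indices. Suppose that
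\begin{enumerate}[label=(\roman*)]
\item $|\ip{u_j}{Y}-\theta_j|\le B$ for all $j\in A$;
\item $\sum_{j\in A}G_{ij}^2\le B$ for all $i\in A$;
\item $\sum_{j=1}^N\E\exp(-2|\ip{u_j}{Y}-\theta_j|)\le Bd$.
\end{enumerate}
Then
\[
\E\sum_{i,j\in A}G_{ij}^2\,\one\{|G_{ij}|\le\eps\}\ge\frac{(\E|A|)^2}{d}-\eps d .
\]
\end{theorem}

We reveal $Y$ gradually and apply the Welch bound to the conditional probabilities of selection. Step 2 shows that large inner products contribute little to this bound. Step 3 shows that the contribution of very small inner products survives the selection. Steps 4 and 5 find a stage at which the intermediate ones are negligible.

\begin{proof}
It suffices to prove the inequality with $21\eps d$ in place of $\eps d$.

\medskip\noindent\textbf{Step 1: revealing the Gaussian vector.}
We will choose scales $\delta=\delta_0>\delta_1>\dots>\delta_K$, with $\delta_K$ large in terms of $B$ and $\eps$. Write $Y=Y_k+\delta_kZ_k$, where $Y_0=0$, the $Y_k$ have independent isotropic Gaussian increments, and $Z_k$ is standard Gaussian and independent of $\cF_k:=\sigma(Y_0,\dots,Y_k)$. Put
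\[
a_j:=\one\{j\in A\},\qquad w_j:=\exp\bigl(2B-2|\ip{u_j}{Y}-\theta_j|\bigr),\qquad C_0:=Be^{2B}.
\]
Then $a_j\le w_j$ and $\sum\E w_j\le C_0d$. Define
\[
q_j^k:=\E[a_j\mid\cF_k],\qquad r_j^k:=\E[w_j\mid\cF_k],\qquad\rho_j^k:=q_j^k/r_j^k\in[0,1].
\]
By (ii), the matrices $u_ju_j^\top$, $j\in A$, have a Gram matrix of norm at most $B$. Averaging and duality give, for all matrices $Q$ and numbers $c_j$,
\begin{equation}\label{eq:bessel}
\sum_jq_j^k(u_j^\top Qu_j)^2\le B\|Q\|_F^2,\qquad
\Bigl\|\sum_jq_j^kc_ju_ju_j^\top\Bigr\|_F^2\le B\sum_jq_j^kc_j^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:total}
\sum_{i,j}q_i^kq_j^kG_{ij}^2\le2Bd.
\end{equation}

Let $\cG_k$ be the $\cF_k$-measurable set of indices $j$ such that
\begin{equation}\label{eq:good}
\theta_j-\ip{u_j}{Y_k}\in[\tfrac12\delta_k^2,2\delta_k^2],\qquad
\rho_j^k\ge\eps/C_0,\qquad\sum_iq_i^kG_{ij}^2\le2B/\eps .
\end{equation}
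Given $Y$, the vector $\delta_kZ_k$ is Gaussian with mean $(\delta_k/\delta)^2Y$ and covariance at most $\delta_k^2I$. By (i) and Chebyshev's inequality, each $j\in A$ fails the first condition with probability at most $\eps/2$. Each of the other two conditions excludes expected $q^k$-mass at most $\eps d$. Thus
\begin{equation}\label{eq:loss}
\E\sum_{j\in\cG_k}q_j^k\ge\E|A|-3\eps d.
\end{equation}
For an interval $I$, define the energy
\[
\mathcal E_k(I):=\frac1d\,\E\sum_{i,j\in\cG_k}q_i^kq_j^kG_{ij}^2\,\one\{|G_{ij}|\in I\}.
\]
In Steps 2--4 we fix $k$, argue conditionally on $\cF_k$, and drop $k$ from $q,r,Z,\cG$.

\medskip\noindent\textbf{Step 2: large inner products.}
We claim that there is a $C_1=C_1(B,\eps)$ such that, for all $M>0$,
\begin{equation}\label{eq:large}
\mathcal E_k\bigl((M\delta_k^{-2},1]\bigr)\le C_1/M^2 .
\end{equation}
For $j\in\cG$, put
\[
Q_j:=\sum_{i\in\cG}q_iG_{ij}^2u_iu_i^\top,\qquad \chi_j:=u_j^\top Q_ju_j,\qquad
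\chi:=\sum_{j\in\cG}q_j\chi_j=\sum_{i,j\in\cG}q_iq_jG_{ij}^4.
\]
It is enough to show that $\chi\le C_1d/\delta_k^4$. By \eqref{eq:bessel}, $\|Q_j\|_F^2\le B\chi_j$, and hence $|Q_ju_j|^2\le\|Q_j\|\chi_j\le\sqrt B\,\chi_j^{3/2}$.

The matrix $H:=\sum_{i\in\cG}q_i(\ip{u_i}{Z}^2-1)u_iu_i^\top$ satisfies $\E\|H\|_F^2=2\chi$. By (ii) and Cauchy--Schwarz,
\[
\E\sum_{j\in\cG}a_j\,u_j^\top Hu_j\le2\sqrt{Bd\chi}.
\]
For a lower bound, write $Z=\zeta u_j+Z'$ with $Z'\perp u_j$. Then
\[
u_j^\top Hu_j=(\zeta^2-1)\chi_j+2\zeta\ip{Q_ju_j}{Z'}+\bigl(Z'^\top Q_jZ'-\E Z'^\top Q_jZ'\bigr).
\]
If $j\in A\cap\cG$, then $\delta_k/3\le\zeta\le3\delta_k$. Since $w_j$ depends only on $\zeta$, every function $f$ satisfies
\[
\E a_j|f(Z')|\le r_j\E|f(Z')|\le(C_0/\eps)\,q_j\E|f(Z')|.
\]
Combining these facts and applying H\"older's inequality, we get
\[
(\delta_k^2/9-1)\chi\le2\sqrt{Bd\chi}+C\sum_{j\in\cG}q_j\bigl(\delta_k\chi_j^{3/4}+\chi_j^{1/2}\bigr)
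\le C'\bigl(\delta_k\chi^{3/4}d^{1/4}+\sqrt{\chi d}\bigr),
\]
where $C$ and $C'$ depend only on $B$ and $\eps$. So $x:=\delta_k^4\chi/d$ satisfies $x/10\le C'(x^{3/4}+x^{1/2})$. It is therefore bounded, which proves \eqref{eq:large}.

\medskip\noindent\textbf{Step 3: very small inner products.}
We claim that if $\eta\in(0,\eps)$ is small enough in terms of $\delta_k$, $B$, and $\eps$, then
\begin{equation}\label{eq:small}
\E\sum_{i,j\in A}G_{ij}^2\,\one\{|G_{ij}|\le\eta\}\ge\frac{(\E|A|)^2}{d}-19\eps d-\frac{C_0^2d}{\eps^2}\,\mathcal E_k\bigl((\eta,1]\bigr).
\end{equation}
In this step, implied constants may depend on $\delta_k$, $B$, and $\eps$, but not on $\eta$.

By \eqref{eq:good}, the numbers $q_j$, $j\in\cG$, are bounded below by such a constant. Hence $|\cG|=O(d)$. By \eqref{eq:bessel} and \eqref{eq:total}, the matrix $(G_{ij}^2)_{i,j\in\cG}$ has norm $O(1)$ and its entries sum to $O(d)$. Let
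\[
T:=\bigl(G_{ij}^2\,\one\{|G_{ij}|\le\eta\}\bigr)_{i,j\in\cG}.
\]
Then $\|T\|\le C_2=O(1)$ and $\|T\|_F^2=O(\eta^2d)$. The projection $\Pi$ onto the eigenspaces of $T$ with eigenvalues of modulus greater than $\eps$ therefore has rank $O(\eta^2d)$.

Regard $a$ as a vector in $\R^{\cG}$, so that $|a|^2\le2d$. Take a minimal $\sqrt{\eps d/C_2}$-net of the ball of radius $\sqrt{2d}$ in the range of $\Pi$, and let $R$ be a net point nearest to $\Pi a$. By the volume bound for nets, the Shannon entropy of $R$ is $\Ent R=O(\eta^2d)$. With $\bar a:=\E[a\mid R]$,
\[
\E a^\top Ta=\E\bar a^\top T\bar a+\E(a-\bar a)^\top T(a-\bar a)\ge\E\bar a^\top T\bar a-3\eps d .
\]
Here we used $\E|a-\bar a|^2\le2d$ and $\E|\Pi(a-\bar a)|^2\le\E|\Pi a-R|^2\le\eps d/C_2$.

Apply Theorem~\ref{thm:t2} for each value of $R$. This gives a standard Gaussian vector $\widetilde Z$, independent of $R$, such that $\xi:=Z-\widetilde Z$ satisfies $\E|\xi|^2\le2\Ent R$. Since $\E\xi\xi^\top\preceq4I$, we have $\|\E\xi\xi^\top\|_F^2\le8\Ent R$. Consequently,
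\[
\sum_{j\in\cG}\E\ip{u_j}{\xi}^2\le\Bigl\|\sum_{j\in\cG}u_ju_j^\top\Bigr\|_F\,\|\E\xi\xi^\top\|_F=O(\eta d).
\]
The weight $w_j$ is an $O(1)$-Lipschitz function of $\ip{u_j}{Z}$, so
\[
\bar a_j\le\E[w_j\mid R]\le r_j+O(1)\,\E\bigl[|\ip{u_j}{\xi}|\bigm|R\bigr].
\]
Thus $b_j:=\min(\bar a_j,r_j)$ satisfies $\E\sum_{j\in\cG}(\bar a_j-b_j)=O(\sqrt\eta\,d)\le\eps d$. We also have $b_j\le(C_0/\eps)q_j$. The entries of $T$ are non-negative, so Theorem~\ref{thm:welch} gives
\[
\bar a^\top T\bar a\ge b^\top Tb\ge\frac1d\Bigl(\sum_{j\in\cG}b_j\Bigr)^2-\frac{C_0^2}{\eps^2}\sum_{i,j\in\cG}q_iq_jG_{ij}^2\,\one\{|G_{ij}|>\eta\}.
\]
Now take full expectations. By \eqref{eq:loss}, $\E\sum b_j\ge\E|A|-4\eps d$. Jensen's inequality and $\E|A|\le2d$ then yield \eqref{eq:small}.

\medskip\noindent\textbf{Step 4: energy persists to later stages.}
For $l>k$, put
\[
e_{kl}:=\frac1d\sum_j\E r_j^l\,|\rho_j^k-\rho_j^l|.
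\]
We claim that if $I\subset[0,M\delta_k^{-2}]$ and $\beta\ge1$, then
\begin{equation}\label{eq:persist}
\frac1d\,\E\sum_{i,j}q_i^lq_j^lG_{ij}^2\,\one\{|G_{ij}|\in I\}\ge c\,\mathcal E_k(I)-C\bigl(\beta^3e_{kl}+\beta^{-1}\bigr).
\end{equation}
In this step, the positive constants $c$ and $C$ depend only on $B$, $\eps$, and $M$.

Let $V:=Y_l-Y_k\sim N(0,\varsigma^2I_d)$, where $\varsigma\le\delta_k$. For $i,j\in\cG$, put
\[
f_j:=\rho_j^kr_j^l,\qquad T_{ij}:=G_{ij}^2\,\one\{|G_{ij}|\in I\},\qquad F_i:=\sum_{j\in\cG}T_{ij}f_j.
\]
Then $\E f_j=q_j$. Moreover, $\log f_j$ is a $2$-Lipschitz function of $\ip{u_j}{V}$, because convolution preserves this property of $w_j$. Fix $i$ and write $V=\zeta u_i+V'$ with $V'\perp u_i$. Only indices with $|G_{ij}|\le M\delta_k^{-2}$ contribute to $F_i$, so
\begin{equation}\label{eq:shift}
\Theta^{-1}F_i(V')\le F_i(V)\le\Theta F_i(V'),\qquad\Theta:=\exp(2M|\zeta|/\delta_k^2).
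\end{equation}

Let $\E_i$ denote expectation under the law tilted by $f_i/q_i$. The tilt leaves the law of $V'$ unchanged, and $V'$ remains independent of $\zeta$. Under either law, comparison of likelihood ratios places $\zeta$ stochastically between $N(-2\varsigma^2,\varsigma^2)$ and $N(2\varsigma^2,\varsigma^2)$. Hence $\E\Theta^2\le C$ and $\E_i\Theta^2\le C$. By \eqref{eq:shift}, $\E_iF_i\ge c\E F_i$, and therefore
\begin{equation}\label{eq:ff}
\E\sum_{i\in\cG}f_iF_i\ge c\sum_{i,j\in\cG}q_iq_jT_{ij}.
\end{equation}

We next bound the upper tail of $F_i$. The event $|\zeta|\le\delta_k$ has untilted probability at least $1/2$, and on it $\Theta\le\Theta_0:=e^{2M}$. Thus
\[
\E(F_i(V')-\Theta_0\beta)_+\le2\Theta_0\E(F_i-\beta)_+.
\]
Using \eqref{eq:shift} again, together with $(x-z)_+\le x^2/(4z)$ for $z>0$, we get
\[
(F_i-\beta^3)_+\le\Theta\,(F_i(V')-\Theta_0\beta)_++\frac{\Theta^2\Theta_0^2}{4\beta}.
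\]
It follows that
\begin{equation}\label{eq:tail}
\E_i(F_i-\beta^3)_+\le C\E(F_i-\beta)_++C/\beta .
\end{equation}
Put $e_j:=(f_j-q_j^l)_+\le r_j^l|\rho_j^k-\rho_j^l|$ and $Q:=\sum_jq_j^lu_ju_j^\top$. Then
\[
F_i\le u_i^\top Qu_i+\sum_{j\in\cG}G_{ij}^2e_j.
\]
By \eqref{eq:bessel} and \eqref{eq:total}, $\sum_iq_i(u_i^\top Qu_i)^2\le2B^2d$. The last condition in \eqref{eq:good} now gives
\begin{equation}\label{eq:tail2}
\sum_{i\in\cG}q_i(F_i-\beta)_+\le\frac{B^2d}{2\beta}+\frac{2B}{\eps}\sum_{j\in\cG}e_j .
\end{equation}
Finally, $q_j^l\ge f_j-e_j\ge0$. With all sums over $\cG$, this implies
\[
\sum_{i,j}q_i^lq_j^lT_{ij}\ge\sum_if_iF_i-2\sum_ie_iF_i
\ge\sum_if_iF_i-2\beta^3\sum_ie_i-2\sum_if_i(F_i-\beta^3)_+ .
\]
Taking expectations and inserting \eqref{eq:ff}--\eqref{eq:tail2} proves \eqref{eq:persist}.

\medskip\noindent\textbf{Step 5: choice of the scales.}
Set $\eps':=\eps^3/C_0^2$. Choose $M$ so that $C_1/M^2\le\eps'$. This fixes $c$ and $C$ in \eqref{eq:persist}. Choose an integer $\ell\ge(2B+1)/(c\eps')$. Then choose $\beta$ and an integer $K'$ so that
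\[
\ell\,C\bigl(\beta^3C_0/\sqrt{K'}+\beta^{-1}\bigr)\le1,
\]
and put $K:=\ell K'$.

Now choose the scales, starting from $\delta_K$. Given $\delta_k$, take $\eta_k<M\delta_k^{-2}$ small enough for Step 3. Then take $\delta_{k-1}$ so large that $M\delta_{k-1}^{-2}\le\eta_k$. The intervals $I_k:=(\eta_k,M\delta_k^{-2}]$ are disjoint, and $\delta_0$ may be any sufficiently large number.

Give the pairs consisting of an index $j$ and a sample point the measure $w_j\,d\Pp$, whose total mass is at most $C_0d$. Under this measure, $(\rho_j^k)_k$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so there is a multiple $l$ of $\ell$ such that
\[
\sum_j\E r_j^l(\rho_j^l-\rho_j^k)^2\le C_0d/K'\qquad\text{for } l-\ell\le k<l.
\]
For these $k$, Cauchy--Schwarz gives $e_{kl}\le C_0/\sqrt{K'}$. Sum \eqref{eq:persist} over them, with $I=I_k$. By disjointness and \eqref{eq:total}, the left sides total at most $2B$. Thus $c\sum_k\mathcal E_k(I_k)\le2B+1$, and some $k$ has $\mathcal E_k(I_k)\le\eps'$.

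For this $k$, \eqref{eq:large} gives $\mathcal E_k((\eta_k,1])\le2\eps'$. Substituting into \eqref{eq:small} completes the proof.
\end{proof}

\section{Covering Density and Maximal Cosine Measure}\label{sec:main}

\subsection{Proof of the Density Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the theorem fails. Then there is a sequence of coverings with $n\to\infty$, $m/n\to\infty$, and $\limsup m\sigma(h)/n<e^{-1}$. In particular $\sigma(h)\to0$, which forces $t=\sqrt n\,h\to\infty$. By \eqref{eq:cap}, $\limsup L<e^{-1}$, so Theorem~\ref{thm:angle} applies.

Fix a small $\eps>0$. By Theorem~\ref{thm:angle}(c), we reach a contradiction if we find a fixed $\Lambda_1$ such that
\begin{equation}\label{eq:goal}
\E J_{\Lambda_1}(\Delta)\ge\bigl(\tfrac12-O(\eps)-o(1)\bigr)n,
\end{equation}
with an absolute implied constant. We choose constants in the following order: $B:=100/\eps$, then $\delta$ large, then $\eps_1\in(0,\eps)$ small, and then $\Lambda$ large. None of them depends on $n$. Put $d:=n-1$.

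\medskip\noindent\textbf{Step 1: a Gaussian displacement.}
Let $x$ be uniform on $\Sp^{n-1}$. Given $x$, let $Y\sim N(0,\delta^2I)$ in $x^\perp\cong\R^d$, and set
\[
g:=\frac{x+\tau Y/\sqrt n}{\sqrt{1+\tau^2|Y|^2/n}}.
\]
The law of $(x,g)$ is invariant under the orthogonal group. Hence $g$ is uniform and the pair is exchangeable.

Let $u_j$ be the normalized projection of $x_j$ onto $x^\perp$, and put $\theta_j:=\delta^2/2-s_j(x)$. When $s_j(x)$ is bounded, this projection has length $(1+O(1/n))\sin\varphi$. Therefore
\[
\bigl(1+\tau^2s_j(g)\bigr)\sqrt{1+\tau^2|Y|^2/n}=1+\tau^2\bigl(s_j(x)+(1+O(1/n))\ip{u_j}{Y}\bigr).
\]
We have $\tau\to0$, and $|Y|^2/n\to\delta^2$ in probability. So, with probability $1-o(1)$,
\begin{equation}\label{eq:linear}
s_j(g)=\ip{u_j}{Y}-\theta_j+o(1),
\end{equation}
uniformly over those $j$ for which $s_j(x)$ and either side of \eqref{eq:linear} are bounded.

Let $\cP$ be the set of indices with $\theta_j\in[\frac34\delta^2,\frac54\delta^2]$. It depends only on $x$. By \eqref{eq:intensity}, $\E|\cP|\le C_\delta n$ for a constant $C_\delta$. Since $\E e^{\ip{u_j}{Y}-\delta^2/2}=1$, the same formula gives
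\begin{equation}\label{eq:iii}
\E\sum_{j\in\cP}e^{-2|\ip{u_j}{Y}-\theta_j|}\le(1+o(1))\,Ln\int_\R e^{-s-2|s|}\,ds\le d .
\end{equation}

Let $A_1$ be the set of tame vertices $j$ of $\Delta(g)$ such that $|s_j(g)|\le B/2$ and $j\in\cP$. By Theorem~\ref{thm:angle}(a), the score condition removes at most $6n/B$ vertices on average. Now apply \eqref{eq:linear} with the roles of $x$ and $g$ exchanged. Given $g$, the number $\theta_j$ is asymptotically normal with mean $\delta^2-s_j(g)$ and variance $\delta^2$. For large $\delta$, it follows that eventually $\E|A_1|\ge(1-\eps/4)n$. The scores at $x$ of the members of $\cP$ are bounded, so
\begin{equation}\label{eq:gram}
\ip{u_i}{u_j}=\Gamma_{ij}+O(1/n),\qquad i,j\in A_1 .
\end{equation}
These two matrices thus differ by $O(1)$ in Frobenius norm.

\medskip\noindent\textbf{Step 2: removing large eigenvalues.}
Let $\Pi$ be the projection onto the eigenspaces of $\sum_{j\in\cP}u_ju_j^\top$ with eigenvalue at most $\Lambda$. It depends only on $x$, and its kernel has dimension at most $|\cP|/\Lambda$. The sum of the $r$ largest eigenvalues $\nu_k$ is at most
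\[
r\sqrt\Lambda+\Lambda^{-1/2}\sum_k\nu_k\min(\nu_k,\sqrt\Lambda).
\]
By \eqref{eq:gram}, eigenvalue interlacing, and Theorem~\ref{thm:angle}(b),
\begin{equation}\label{eq:trace}
\E\sum_{j\in A_1}|u_j-\Pi u_j|^2\le\frac{(C_\delta+10)\,n}{\sqrt\Lambda}+o(n).
\end{equation}

Let $\cP':=\{j\in\cP:|u_j-\Pi u_j|\le\eps_1\}$. For $j\in\cP'$, put $\tilde u_j:=\Pi u_j/|\Pi u_j|$. The Gram matrix $G$ of these vectors satisfies $\|G\|\le2\Lambda$. Define
\[
A_2:=\bigl\{j\in A_1\cap\cP':|\ip{\tilde u_j}{Y}-\theta_j|\le B\bigr\}.
\]
By Chebyshev's inequality, the expected number of $j\in\cP'$ with $|\ip{u_j-\tilde u_j}{Y}|>1$ is at most $2\eps_1^2\delta^2C_\delta n$. Take $\eps_1$ small and then $\Lambda$ large. By \eqref{eq:linear} and \eqref{eq:trace}, eventually $\E|A_2|\ge(1-\eps/2)n$.

On $A_2$, the Gram matrix of the vectors $\Pi u_j$ has norm at most $\Lambda$ and is dominated by that of the $u_j$. By \eqref{eq:gram} and interlacing, its Frobenius norm is at most $(\sum_k\min(\nu_k,\Lambda)^2)^{1/2}+O(1)$. Theorem~\ref{thm:angle}(b) then gives
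\begin{equation}\label{eq:frob}
\E\sum_{i,j\in A_2}G_{ij}^2\le12n .
\end{equation}

\medskip\noindent\textbf{Step 3: applying the off-diagonal Welch bound.}
Condition (iii) of Theorem~\ref{thm:offdiag} depends only on the numbers $\theta_j$. By \eqref{eq:iii}, it holds for $\cP'$ outside a set of $x$ of probability at most $1/B$. For the exceptional $x$, put $A:=\emptyset$. For all other $x$, put
\[
A:=\Bigl\{i\in A_2:\sum_{j\in A_2}G_{ij}^2\le B\Bigr\}.
\]
By \eqref{eq:frob}, $\E|A|\ge(1-\eps)n$. Given a non-exceptional $x$, the set $A$ is a function of $Y$, and Theorem~\ref{thm:offdiag} applies to the vectors $\tilde u_j$. Define a matrix indexed by $\Delta$ by
\[
W_{ij}:=G_{ij}\,\one\{i,j\in A,\ |G_{ij}|\le\eps\}.
\]
Averaging over $x$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:energy}
\E\|W\|_F^2\ge(1-3\eps)n .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
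On $A$, the absolute row sums of $G-W$ are at most $B/\eps$. Hence $\|G-W\|\le B/\eps$ there, and $W$ is $\Lambda_1$-admissible for $\Lambda_1:=2\Lambda+B/\eps$. Although $W$ depends on $x$ and $g$, the inequality $J_{\Lambda_1}(\Delta)\ge J(W)$ holds pointwise.

Let $G'$ be the Gram matrix of the vectors $u_j-\Pi u_j$, $j\in A$. Both $G$ and $G'$ are positive semidefinite, so
\[
\tr(WG')\ge-\|G-W\|\tr G'\ge-B\eps_1^2n/\eps\ge-\eps n
\]
for small $\eps_1$. By \eqref{eq:gram},
\[
\sum_{i,j}W_{ij}\Gamma_{ij}=\sum_{i,j}W_{ij}\ip{\Pi u_i}{\Pi u_j}+\tr(WG')+o(n)\ge(1-\eps)\|W\|_F^2-\eps n-o(n).
\]
Also, $\log(1+w)-w\ge-(\frac12+\eps)w^2$ for $|w|\le\eps$. Therefore
\[
J(W)\ge(\tfrac12-2\eps)\|W\|_F^2-\eps n-o(n).
\]
Together with \eqref{eq:energy}, this proves \eqref{eq:goal} and the theorem.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
Fix $d$. There are periodic coverings of $\R^d$ with density arbitrarily close to $\vartheta_d$~\cite{Rogers}. Divide $\Sp^d$ into finitely many small regions with piecewise smooth boundary, and map them into $\R^d$ with distortion close to $1$. Cover the images by a finely scaled periodic covering, and pull it back. As the radius tends to zero, the balls meeting the boundaries contribute negligibly to the density. We obtain coverings of $\Sp^d$ by arbitrarily many equal caps, with density at most $\vartheta_d+1$. Theorem~\ref{thm:main} with $n=d+1$ now gives the result.
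\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cm}]
Let $h=\mu^*_{n,m}$ and $T=(n-1)h^2$. We have $|\Sp^{n-2}|/|\Sp^{n-1}|\sim\sqrt{n/(2\pi)}$ and $\sin^{n-1}\varphi\le e^{-T/2}$. By Theorem~\ref{thm:main} and \eqref{eq:cap},
\[
e^{-1}-o(1)\le\alpha\,\sigma(h)\le(1+o(1))\,\frac{\alpha\,e^{-T/2}}{\sqrt{2\pi T}}.
\]
Thus $T+\log T\le2\log\alpha+2-\log(2\pi)+o(1)$, which gives the upper bound.

For the lower bound, let $d=n-1$ and choose $\varphi$ so that
\[
T':=d\cos^2\varphi=2\log\alpha-\log\log\alpha-2\log\log\log\alpha-C'.
\]
If $\log\alpha=o(\sqrt n)$, then $(\sin\varphi)^{-d}=e^{T'/2+o(1)}$. Theorem~\ref{thm:bw} provides a covering by
\[
(C+o(1))\,d\,\sqrt{T'}\,\log(1+T')\,e^{T'/2}
\]
caps. This number is at most $\alpha n=m$ when the constant $C'$ is large enough. Hence $(n-1)(\mu^*_{n,m})^2\ge T'$.
\end{proof}

\end{document}
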